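# A Short Stability Proof for an Attitude Observer with Gyroscopic Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem for the observer of Lefeber, Greiff and Robertsson, which estimates the attitude, attitude rate and gyroscopic bias of a rigid body. The assumptions are theirs: known inertia and torque, noise-free measurements, constant bias, a weighted direction matrix with distinct positive eigenvalues, and a bounded attitude rate. We show that the errors are uniformly locally exponentially stable and converge for almost every initial estimate. The convergence is uniform outside sets of arbitrarily small measure, which cannot be improved to measure zero. The whole proof rests on one explicit, time-invariant strict Lyapunov function.

## 1 Introduction

A controller for a rotating body needs both the attitude and the attitude rate, while the onboard sensors typically supply a few directions and a biased gyroscope signal. The complementary filter of Mahony et al. (2008) recovers the attitude and the bias from such data. Lefeber et al. (2023) fuse it with an angular momentum observer so that the rate is filtered as well. Their main theorem, Proposition 4, asserts uniform almost global asymptotic stability (UaGAS) and uniform local exponential stability (ULES) of the errors.

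The original proof first treats the two constituent observers. It applies the nested Matrosov theorem of Loría et al. (2005), which calls for a bound on the second derivative of the innovation, and obtains ULES from a separate block-matrix calculation. These details are carried out for the momentum observer, using bounds on the rate and on its derivative, and the fused case is referred back to them. The error dynamics are time-varying and have three undesired equilibria. That these attract only a null set is not argued separately.

We replace this chain by a single inequality for a single function, which is simpler in three ways. First, the fused observer is treated directly, without auxiliary observers or a Matrosov theorem. Second, the function does not involve the motion of the body, so only first derivatives occur and the angular acceleration never enters. Third, the same inequality gives both ULES and the almost global statement, with no invariant manifold theory. One point of the statement needs care: read literally, uniform convergence outside a null set is impossible for this system. Remark 1 explains this, and Definition 1 states the uniformity that we prove.

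Several ingredients are borrowed. The weak Lyapunov function is that of Lefeber et al. (2023), and the critical points of its attitude part were found by Mahony et al. (2008). Adding a cross term to an energy is classical (Koditschek, 1989), as is rescaling the energy to absorb it (Malisoff and Mazenc, 2009). The closest construction is that of Wu and Lee (2015), who pair the momentum error with the gradient of the attitude error function. We replace the gradient by a map that serves at all four equilibria at once.

Near the undesired equilibria we compare two solutions through an indefinite quadratic form, in the manner of Lewowicz (1980). The resulting volume bound follows the thin-band idea of Jin et al. (2017). Related results on avoiding unstable equilibria are due to Angeli and Praly (2011), for small disturbances, and to Muşat and Boumal (2026), for non-autonomous iterations. Neither is used here.

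### 1.1 Outline

Sec. 2 fixes the stability notions and proves one lemma on SO(3), and Sec. 3 recalls the observer. The proof is given in Sec. 4 in four steps: we (i) construct the Lyapunov function; (ii) show that few solutions linger near an undesired equilibrium; (iii) deduce almost global convergence; and (iv) pass from momentum to rate. Sec. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The errors evolve in $\mathcal X=\mathrm{SO}(3)\times\mathbb R^3\times\mathbb R^3\subset\mathbb R^{15}$. We set $x_\star=(I,0,0)$ and $|x|=\|x-x_\star\|$, and let vol be the product of Haar and Lebesgue measure. Comparison functions are as in Khalil (2002).

**Definition 1.** Let $x_\star$ be an equilibrium of a time-varying system on $\mathcal X$. It is *ULES* if there are $\rho_0,C_0,\nu>0$ such that
$$|x(t)|\le C_0e^{-\nu(t-t_0)}|x(t_0)|\qquad\text{whenever } |x(t_0)|\le\rho_0,\ t\ge t_0\ge0. \tag{1}$$
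It is *UaGAS* if the following two conditions hold.

- There is $\gamma\in\mathcal K_\infty$ with $|x(t)|\le\gamma(|x(t_0)|)$ for all solutions and all $t\ge t_0\ge 0$.
- For every $\eta>0$ there is $\beta\in\mathcal{KL}$ such that, for each $t_0\geq0$ and all $x(t_0)$ outside a set of volume at most $\eta$,
$$|x(t)|\le\beta(|x(t_0)|,t-t_0)\qquad\forall t\ge t_0. \tag{2}$$

**Remark 1.** Lefeber et al. (2023) describe UaGAS as uniform global asymptotic stability apart from a null set of initial conditions. Under Definition 1, the initial states at time $t_0$ that fail to converge do form a null set, since $\eta$ is arbitrary. However, (2) cannot hold with $\eta=0$. The complement of a null set is dense, so continuous dependence would extend (2) to every initial state, including the three undesired equilibria found below.

Let $S(a)b=a\times b$. For $R\in\mathrm{SO}(3)$ and symmetric $A$,
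$$\begin{aligned}
RS(a)R^\top&=S(Ra), & S(a\times b)&=ba^\top-ab^\top,\\
\operatorname{tr}(S(a)S(b))&=-2a^\top b, & AS(a)+S(a)A&=S\big((\operatorname{tr}A)a-Aa\big).
\end{aligned}\tag{3}$$

Let $M=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $0<\lambda_1<\lambda_2<\lambda_3$, and let $\mathcal D$ be the set of the four diagonal rotations. For $E\in\mathrm{SO}(3)$, put $\Delta=\operatorname{diag}(E_{11},E_{22},E_{33})$ and define $\Phi(E)\in\mathbb R$ and $r(E),\theta(E)\in\mathbb R^3$ by
$$\Phi=\operatorname{tr}(M(I-E)),\qquad S(r)=ME-E^\top M,\qquad S(\theta)=\tfrac12(\Delta E-E^\top\Delta). \tag{4}$$
Define the smooth matrix function $G(E)$ by $\dot\theta=G(E)u$ along $\dot E=ES(u)$.

**Lemma 1.** There is $C>0$ such that the following hold on SO(3).

1. $\frac{\lambda_1}2\|E-I\|^2\le\Phi\le\frac{\lambda_3}2\|E-I\|^2$, and $\dot\Phi=r^\top u$ along $\dot E=ES(u)$.
2. $r=0$ on $\mathcal D$, and $\operatorname{dist}(E,\mathcal D)\le C\|r\|$.
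3. For each $D\in\mathcal D\setminus\{I\}$, the Hessian of $a\mapsto\Phi(De^{S(a)})$ at $0$ has a negative eigenvalue.
4. $\|\theta\|+\|G-I\|\le C\operatorname{dist}(E,\mathcal D)$.

*Proof.* Item 1 follows from $2\Phi=\operatorname{tr}((E-I)M(E-I)^\top)$ and $\dot\Phi=-\operatorname{tr}(MES(u))=-\frac12\operatorname{tr}(S(r)S(u))$.

If $r=0$, then $ME$ is symmetric, so $(ME)^2=ME(ME)^\top=M^2$. Hence $ME$ commutes with $M^2$, whose diagonal entries are distinct. Thus $ME$ is diagonal and $E\in\mathcal D$.

Next let $E=De^{S(a)}$ with $D=\operatorname{diag}(d_1,d_2,d_3)\in\mathcal D$. Then $\Delta=D+O(\|a\|^2)$, so (3) and (4) give
$$r=H_Da+O(\|a\|^2),\qquad\theta=a+O(\|a\|^2),\qquad H_D=\operatorname{tr}(MD)I-MD.$$
The matrix $H_D$ is diagonal with the nonzero entries $d_i\lambda_i+d_j\lambda_j$, $i<j$. This gives item 2 near $\mathcal D$, and compactness gives it elsewhere.

By item 1, $H_D$ is the Hessian in item 3. If $D\ne I$, two of the $d_i$ equal $-1$, so $H_D$ has a negative entry. Finally, $\theta$ and $G-I$ are smooth and vanish on $\mathcal D$, which gives item 4. ∎

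## 3 Problem formulation

Consider a rigid body with known inertia $J=J^\top>0$, driven by a known, locally integrable torque $\tau(t)$:
$$\dot R=RS(\omega),\qquad J\dot\omega=S(J\omega)\omega+\tau. \tag{5}$$
The measurements are $y_0=\omega+b$ and $y_i=R^\top v_i$ for $i=1,\dots,n$. The bias $b$ is an unknown constant and the directions $v_i$ are known. The observer of Lefeber et al. (2023) is
$$\begin{aligned}
\dot{\hat R}&=\hat RS\big(\alpha J^{-1}\delta+y_0-\hat b-k_R\tilde r_k\big),\\
\dot{\hat\ell}&=\bar R\big[\tau-k_\ell J^{-1}\tilde r_k-(1-\alpha)k_\ell k_\alpha\delta\big],\\
\dot{\hat b}&=k_b\tilde r_k-\alpha k_bk_\alpha J\delta,\qquad\hat\omega=J^{-1}\hat R^\top\hat\ell,
\end{aligned}\tag{6}$$
where, with $M=\sum_ik_iv_iv_i^\top$,
$$\tilde r_k=\sum_ik_iS(\hat R^\top v_i)y_i,\qquad\delta=\bar R^\top\hat\ell-J(y_0-\hat b),\qquad\bar R=M^{-1}\sum_ik_iv_iy_i^\top.$$

**Assumption 1.** The gains $k_R,k_\ell,k_b,k_\alpha$ and the weights $k_i$ are positive, $0<\alpha<1$, and $M$ has three distinct positive eigenvalues.

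The inertial angular momentum $\ell=RJ\omega$ satisfies $\dot\ell=R\tau$. The estimation errors are
$$\tilde R=\hat RR^\top,\qquad\tilde\ell=\hat\ell-\ell,\qquad\tilde b=\hat b-b,\qquad\tilde\omega=\hat\omega-\omega.$$

**Problem 1.** Under Assumption 1, show that $(\tilde R,\tilde\omega,\tilde b)$ is UaGAS and ULES towards $(I,0,0)$ along every solution of (5) with bounded $\omega$.

A constant rotation of the inertial frame preserves the form of (5)–(6), as well as the norms and volumes of the errors. We may therefore take $M$ to be diagonal, as in Sec. 2.

## 4 Main results

The obstacle is that the natural energy is dissipated only through $\tilde r_k$ and $\delta$, so dissipation in one more error variable is needed. We choose $\tilde\ell$, because it drives the attitude error through a matrix that is positive definite for every $R$.

Assumption 1 is in force throughout. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $J$, $M$ and the gains.

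### 4.1 Step 1: A strict Lyapunov function

Evaluate $\Phi,r,\theta,G$ at $E=\tilde R$ and put $P=RJ^{-1}R^\top$. The measurement equations and (3) give
$$\bar R=R,\qquad R\tilde r_k=\sum_ik_i(\tilde R^\top v_i)\times v_i=r,\qquad\delta=R^\top\tilde\ell+J\tilde b.$$
Hence $x=(\tilde R,\tilde\ell,\tilde b)$ obeys
$$\dot{\tilde R}=\tilde RS(u),\qquad
\dot{\tilde\ell}=-k_\ell Pr-(1-\alpha)k_\ell k_\alpha R\delta,\qquad
\dot{\tilde b}=k_bR^\top r-\alpha k_bk_\alpha J\delta, \tag{7}$$
where $u=R(\alpha J^{-1}\delta-\tilde b)-k_Rr$. Eliminating first $\delta$, and then $\tilde b$ instead, we obtain two expressions for $u$:
$$u=\alpha P\tilde\ell-(1-\alpha)R\tilde b-k_Rr=P\tilde\ell-(1-\alpha)RJ^{-1}\delta-k_Rr. \tag{8}$$

We write (7) as $\dot x=f(R(t),x)$, with $f$ smooth on $\mathrm{SO}(3)\times\mathcal X$. The four points of $\mathcal Z=\{(D,0,0):D\in\mathcal D\}$ are equilibria for every $R$, and any two are at distance $\sqrt8$. Let $d(x)=\operatorname{dist}(x,\mathcal Z)$, and define
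$$V=\Phi+\frac{\alpha}{2k_\ell}\|\tilde\ell\|^2+\frac{1-\alpha}{2k_b}\|\tilde b\|^2,\qquad W=V+V^2-\epsilon\,\tilde\ell^\top\theta. \tag{9}$$

**Proposition 1.** There are $\epsilon,c_0>0$ such that, for all $R\in\mathrm{SO}(3)$ and $x\in\mathcal X$, the derivative of $W$ along $f(R,\cdot)$ satisfies
$$\dot W\le-c_0\,d(x)^2, \tag{10}$$
and $\frac12V\le W\le2V+V^2$. Moreover, there are $\rho_0,\nu>0$ and $C_0\ge1$, independent of the motion, such that (1) holds for (7) and every solution satisfies $|x(t)|\le C_0|x(t_0)|$ for $t\ge t_0$.

*Proof.* Let $\sigma^2=\|r\|^2+\|\delta\|^2$. Using the first expression in (8), the terms $r^\top P\tilde\ell$ and $r^\top R\tilde b$ cancel in $\dot V$, leaving
$$\dot V=-k_R\|r\|^2-\alpha(1-\alpha)k_\alpha\|\delta\|^2\le-c\sigma^2.$$
Since $c|x|^2\le V\le C|x|^2$, solutions exist for all $t\geq t_0$ and satisfy $|x(t)|\le C_0|x(t_0)|$.

By Lemma 1, (7) and the second expression in (8), each of $\theta$, $G-I$, $\dot{\tilde\ell}$ and $u-P\tilde\ell$ has norm at most $C\sigma$. Also, $G$ is bounded, and $P\ge pI$ with $p=1/\lambda_{\max}(J)$. Therefore
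$$\begin{aligned}
\frac{d}{dt}\tilde\ell^\top\theta
&=\tilde\ell^\top P\tilde\ell+\tilde\ell^\top(G-I)P\tilde\ell+\tilde\ell^\top G(u-P\tilde\ell)+\theta^\top\dot{\tilde\ell}\\
&\ge p\|\tilde\ell\|^2-C\sigma\|\tilde\ell\|(1+\|\tilde\ell\|)-C\sigma^2\\
&\ge\tfrac p2\|\tilde\ell\|^2-C(1+2V)\sigma^2,
\end{aligned}$$
where the last line uses Young's inequality and $\|\tilde\ell\|^2\le CV$. It follows that
$$\dot W\le-(c-\epsilon C)(1+2V)\sigma^2-\tfrac{\epsilon p}2\|\tilde\ell\|^2.$$
Lemma 1 and $\tilde b=J^{-1}(\delta-R^\top\tilde\ell)$ give $d^2\le C(\sigma^2+\|\tilde\ell\|^2)$, so (10) holds for small $\epsilon$. The bounds on $W$ hold for small $\epsilon$ because $|\tilde\ell^\top\theta|\le C\|\tilde\ell\|\,\|\tilde R-I\|\le CV$.

Finally, let $\rho_0=1/C_0$. A solution with $|x(t_0)|\le\rho_0$ stays in $\{|x|\le1\}$, where $d(x)=|x|$ and $c|x|^2\le W\le C|x|^2$. There (10) gives $\dot W\le-2\nu W$ for some $\nu>0$. This proves (1), after enlarging $C_0$ with $\rho_0$ kept fixed. ∎

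**Remark 2.** By (10) and Barbalat's lemma, every solution converges to a point of $\mathcal Z$. Proposition 1 thus already replaces both the Matrosov argument and the appendix on ULES in the original proof. The next two steps supply the measure estimate and its uniformity.

### 4.2 Step 2: Leaving the undesired equilibria

The Hessian of $W$ at an undesired equilibrium forces suitable pairs of solutions apart.

**Proposition 2.** Each $z\in\mathcal Z\setminus\{x_\star\}$ has an open neighborhood $U_z$ with the following property. There are $C,\mu>0$ such that, for every motion and all $t_1,T\ge0$, the states $x(t_1)$ whose solutions stay in $U_z$ throughout $[t_1,t_1+T]$ form a set of volume at most $Ce^{-\mu T}$.

*Proof.* Near $z=(D,0,0)$, use coordinates $\xi=(a,\tilde\ell,\tilde b)\in\mathbb R^9$ with $\tilde R=De^{S(a)}$. Then (7) reads $\dot\xi=g(R,\xi)$, with $g$ smooth and $g(R,0)=0$.

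By Lemma 1, $\nabla W(0)=0$. Let $Q$ be the Hessian of $W$ at $0$. Since $W=\Phi+\Phi^2$ when $\tilde\ell=\tilde b=0$, item 3 of Lemma 1 provides a unit vector $e=(a,0,0)$ with $e^\top Qe<0$.

For small $\xi$, (10) gives $\nabla W(\xi)^\top g(R,\xi)\le-c\|\xi\|^2$. Substitute $\xi=sw$, divide by $s^2$ and let $s\to0$. This yields $w^\top Q\,\partial_\xi g(R,0)w\le-c\|w\|^2$ for all $w$ and $R$. By continuity and compactness of SO(3), there is a small open coordinate ball $U_z$ about $0$ such that
$$w^\top Q\,\partial_\xi g(R,\xi)\,w\le-\tfrac c2\|w\|^2\qquad\forall\,\xi\in U_z,\ R\in\mathrm{SO}(3),\ w\in\mathbb R^9. \tag{11}$$

Let $w(t)$ be the difference of two solutions that stay in $U_z$ on $[t_1,t_1+T]$, and put $h=-w^\top Qw$. Averaging (11) over the segment between the two solutions gives
$$\dot h\ge c\|w\|^2\ge2\mu h,\qquad\mu=\frac{c}{2\|Q\|}.$$
Hence $e^{2\mu T}h(t_1)\le h(t_1+T)\le C$. If $w(t_1)=se$, then $h(t_1)=s^2|e^\top Qe|$, so $|s|\le Ce^{-\mu T}$.

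The set in question is therefore an open subset of $U_z$ that meets every line parallel to $e$ in a set of diameter at most $Ce^{-\mu T}$. Fubini's theorem gives the claim, since vol has bounded density on $U_z$. ∎

### 4.3 Step 3: Almost global convergence

By (10), a solution must spend one of a fixed number of time windows near a single equilibrium. We let the windows grow fast enough that Proposition 2 outweighs any contraction of volume before each window.

**Proposition 3.** Along every solution of (5), the errors $(\tilde R,\tilde\ell,\tilde b)$ are UaGAS and ULES towards $(I,0,0)$. The bounds in Definition 1 can be chosen independently of that solution.

*Proof.* By Proposition 1, only (2) remains. Take $C,\mu$ in Proposition 2 common to the three undesired equilibria. Fix $\rho\le\min\{1,\rho_0\}$ so small that the $\rho$-ball about each of them lies in its $U_z$.

Fix $L\geq1$ and consider initial states in $K=\{|x|\le L\}$. Their solutions stay in a compact set, on which $\|f\|$ and $|\operatorname{div}_xf|$ are bounded by some $\Lambda\ge1$ for all $R$. Integrating (10) gives
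$$\int_{t_0}^\infty d(x(t))^2\,dt\le c_0^{-1}\max_KW.$$
The function $d(x(t))$ is $\Lambda$-Lipschitz. A window of length at least $1$ in which $d\ge\rho$ at some instant thus contributes at least $\rho^3/(8\Lambda)$ to this integral. Choose an integer $m>8\Lambda\max_KW/(c_0\rho^3)$. For $T\ge1$, consider the $m$ windows
$$[t_0+T_j,\ t_0+T_{j+1}],\qquad T_j=(2+\Lambda/\mu)^jT,\qquad j=0,\dots,m-1.$$
On at least one of them $d<\rho$ throughout. As the four $\rho$-balls are disjoint, the solution stays in a single ball during that window.

Let $N\subset K$ consist of the initial states whose solutions spend an entire window in some $U_z$. By Liouville's formula, the flow from $t_0$ to $t_0+T_j$, which is injective, has Jacobian determinant at least $e^{-\Lambda T_j}$ on $K$. Proposition 2 then gives
$$\operatorname{vol}N\le3C\sum_{j=0}^{m-1}e^{\Lambda T_j-\mu(T_{j+1}-T_j)}=3C\sum_{j=0}^{m-1}e^{-\mu T_j}\le3mCe^{-\mu T}. \tag{12}$$
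Every solution from $K\setminus N$ enters the $\rho$-ball about $x_\star$ by time $t_0+T_m$. Applying the two estimates of Proposition 1, before and after this entry, yields
$$|x(t)|\le\Gamma_Le^{-\nu(t-t_0)}|x(t_0)|\quad\forall t\ge t_0,\qquad\Gamma_L=C_0^2e^{\nu T_m}.$$

Given $\eta>0$, do this for $L=1,2,\dots$, each time choosing $T$ so that the bound in (12) is at most $2^{-L}\eta$. These choices depend neither on $t_0$ nor on the motion. Let $\Gamma$ be continuous and nondecreasing with $\Gamma\ge\Gamma_L$ on $[L-1,L]$. Then (2) holds with $\beta(s,t)=\Gamma(s)se^{-\nu t}$ outside the union of the sets $N$, which has volume at most $\eta$. ∎

### 4.4 Step 4: Final result

A change of coordinates now solves Problem 1. This is the only place where a bound on $\omega$ is used.

**Proposition 4** (Lefeber et al., 2023, Proposition 4). Consider the body (5) and the observer (6) under Assumption 1. If $\omega$ is bounded, then the errors $(\tilde R,\tilde\omega,\tilde b)$ are UaGAS and ULES towards $(I,0,0)$ in the sense of Definition 1.

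*Proof.* Since $\hat R^\top=R^\top\tilde R^\top$ and $J\omega=R^\top\ell$,
$$J\tilde\omega=R^\top\big(\tilde R^\top\tilde\ell+(\tilde R^\top-I)\ell\big).$$
For fixed $t$, $\tilde R$ and $\tilde b$, this is an affine map $\tilde\ell\mapsto\tilde\omega$ with determinant $1/\det J$. So $(\tilde R,\tilde\ell,\tilde b)\mapsto(\tilde R,\tilde\omega,\tilde b)$ is a bijection of $\mathcal X$ that multiplies volume by a constant. Furthermore,
$$\big|\,\|J\tilde\omega\|-\|\tilde\ell\|\,\big|\le\|J\omega\|\,\|\tilde R-I\|.$$
For bounded $\omega$, the distances of the two triples from $(I,0,0)$ are therefore equivalent, uniformly in $t$. All estimates in Definition 1 carry over from Proposition 3. ∎

## 5 Conclusions

We have derived the stability of the observer (6) from the single inequality (10). Near the desired equilibrium it gives exponential decay, its second-order part separates solutions near the other three, and its integral limits the time spent elsewhere. Under Assumption 1, the results for the attitude, momentum and bias errors hold along every motion, and a bounded rate is needed only to convert momentum into rate.

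The volume estimate compares solutions driven by the same $R(t)$. Extending it to torques that are fed back from the estimates would require a further argument.

## References

Angeli, D. and Praly, L. (2011). Stability robustness in the presence of exponentially unstable isolated equilibria. *IEEE Trans. Automatic Control*, 56(7), 1582–1592.

Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., and Jordan, M.I. (2017). How to escape saddle points efficiently. arXiv:1703.00887.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd ed. Prentice Hall.

Koditschek, D.E. (1989). The application of total energy as a Lyapunov function for mechanical control systems. *Contemporary Mathematics*, 97, 131–157.

Lefeber, E., Greiff, M., and Robertsson, A. (2023). A robust observer with gyroscopic bias correction for rotational dynamics. arXiv:2304.02763.

Lewowicz, J. (1980). Lyapunov functions and topological stability. *J. Differential Equations*, 38, 192–209.

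Loría, A., Panteley, E., Popović, D., and Teel, A.R. (2005). A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems. *IEEE Trans. Automatic Control*, 50(2), 183–198.

Mahony, R., Hamel, T., and Pflimlin, J.-M. (2008). Nonlinear complementary filters on the special orthogonal group. *IEEE Trans. Automatic Control*, 53(5), 1203–1218.

Malisoff, M. and Mazenc, F. (2009). *Constructions of Strict Lyapunov Functions*. Springer.

Muşat, A.-A. and Boumal, N. (2026). A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

Wu, T.-H. and Lee, T. (2015). Angular velocity observer on the special orthogonal group for velocity-free rigid-body attitude tracking control. arXiv:1503.07178.
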